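\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\claim}[1]{\medskip\noindent\textbf{#1}\par\nobreak\smallskip\noindent}

\title{Scheduling two reclaimers with given stockpile positions:\\ a speed threshold for strong NP-hardness\\ and a proof of the 4/3 conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two reclaimers that share a rail, cannot pass each other, and must clear $n$ stockpiles at given positions on two pads of length $L$ in minimum time. Let $s$ be the ratio of travel speed to reclaim speed. When the reclaim order is free, we prove three results. The problem is strongly NP-hard, even for integer $s\le L^{\delta}$ with any fixed $\delta>0$. For integer $s$ it can be solved exactly in time $(sL)^{O(s\log^2L)}$, so under the Exponential Time Hypothesis strong NP-hardness does not extend to integer $s\le L^{o(1)}$. A contiguous schedule within a factor $4/3$ of the optimum always exists and can be found in time $O(n^3)$. When the reclaim order is prescribed, we prove NP-hardness for every fixed $s$. This confirms the $4/3$ conjecture of Angelelli, Kalinowski, Kapoor and Savelsbergh and, unless $\mathrm P=\mathrm{NP}$, refutes two of their conjectures on complexity.

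\medskip
\noindent\textbf{Keywords:} reclaimer scheduling, no-passing constraint, strong NP-hardness, quasi-polynomial algorithm, approximation algorithm
\end{abstract}

\section{Introduction}

We study how two reclaimers on a common rail should clear the stockpiles on both sides of that rail. The model is due to Angelelli, Kalinowski, Kapoor and Savelsbergh~\cite{AKKS}, who abstracted it from a coal export terminal. It differs from scheduling on two parallel machines in two respects: moving between stockpiles takes time, and neither machine can overtake the other. Angelelli et al.\ proved NP-hardness by a reduction from \textsc{Partition} and gave a 2-approximation. They also made several conjectures, all to the effect that these two features do little further harm.

We examine these conjectures for given stockpile positions. Let $n$ be the number of stockpiles, $L$ the pad length, and $s$ the ratio of travel speed to reclaim speed. The first three results are for an arbitrary reclaim order.
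\begin{itemize}
\item The problem is strongly NP-hard, even for integer $s\le L^\delta$ with any fixed $\delta>0$, and also if the assignment of stockpiles to reclaimers is part of the input (Theorem~\ref{thm:strong}).
\item For integer $s$ and free assignment, an optimal schedule can be computed in time $(sL)^{O(s\log^2L)}$ (Theorem~\ref{thm:exact}). Under the Exponential Time Hypothesis (ETH), the bound $L^\delta$ above therefore cannot be lowered to $L^{o(1)}$. The algorithm rests on the fact that some optimal schedule traverses each unit segment of the rail only $O(s\log^2L)$ times.
\item For every $s$, some schedule that splits each pad into a left part for one reclaimer and a right part for the other is within a factor $4/3$ of the optimum. Such a schedule can be found in time $O(n^3)$ (Theorem~\ref{thm:43}).
\item With a prescribed reclaim order the problem is NP-hard for every fixed $s$, even for unit-length stockpiles on one pad (Theorem~\ref{thm:order}).
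\end{itemize}

Section~\ref{sec:background} recalls the conjectures and Section~\ref{sec:lit} discusses related work. The model and a normal form for schedules are set up in Section~\ref{sec:problem}. Sections~\ref{sec:without} and~\ref{sec:with} treat the problem without and with a prescribed order, and Section~\ref{sec:final} lists what we have not settled.

\section{Background}\label{sec:background}

At a coal export terminal, cargoes wait for their vessels as stockpiles on long pads. A rail between two pads carries two reclaimers, which pick up the coal and send it to the berths. Since reclaiming tends to limit throughput, planners want to know how hard it is to schedule the reclaimers optimally and how much a simple division of the work loses.

The simplest divisions are the \emph{contiguous} ones. On each pad, the left reclaimer takes an initial segment of the stockpiles, possibly empty, and the right reclaimer takes the rest. For given positions, Angelelli et al.\ \cite[Conjecture~1 and Section~7]{AKKS} conjectured the following.
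\begin{description}
\item[(C1)] With an arbitrary reclaim order, the best contiguous schedule is a $4/3$-approximation.
\item[(C2)] With an arbitrary reclaim order, the problem is not strongly NP-hard, whether or not the assignment is given.
\item[(C3)] With a prescribed reclaim order, the problem is solvable in polynomial time.
\end{description}
They showed that the constant in (C1) cannot be reduced, and they solved the problem in (C3) in pseudo-polynomial time. We prove (C1). Unless $\mathrm P=\mathrm{NP}$, both (C2) and (C3) are false. For free assignment and under ETH, however, (C2) becomes true once the travel speed is fixed.

\section{Literature Review}\label{sec:lit}

Kalinowski, Kapoor and Savelsbergh~\cite{KKS} study a variant of the model. They give an NP-completeness proof, constant-factor approximations, branch-and-bound algorithms, and a pseudo-polynomial algorithm for a given sequence. \"Unsal~\cite{Unsal} develops bounds and a constraint programming formulation for a richer terminal model. We know of no published work that decides (C1), (C2) or (C3).

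Quay cranes also obey a no-passing constraint. When jobs are points and travel takes no time, Lim, Rodrigues and Xu~\cite{LRX} show that all cranes may be assumed to move in one direction. For two cranes in that setting, Liu, Zheng and Li~\cite{LZL} prove a ratio of $4/3$ for a partitioning heuristic. This is the closest precedent for Theorem~\ref{thm:43}. Here, travel takes time and stockpiles on opposite pads overlap, so the reclaimers can obstruct each other even under a contiguous assignment. Erdo\u{g}an, Battarra and Laporte~\cite{EBL} prove NP-hardness for twin robots on a line, where every job is a trip from a depot. Arbitrarily many such jobs can cover one point of the rail, whereas at most two stockpiles overlap.

With a prescribed order, the problem resembles the offline $k$-server problem, which is polynomially solvable when total distance is minimized~\cite{CKPV}. Lomachenko~\cite{Lom} shows that a version minimizing time is strongly NP-hard on finite subsets of the line, with $k$ part of the input. Agarwal et al.~\cite{Aga} prove that minimizing the makespan of two robots among obstacles in the plane is NP-hard. Our proof of Theorem~\ref{thm:order} shares with theirs the idea that each number of a \textsc{Partition} instance changes the travel time of exactly one of the two machines.

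Bounding the number of crossings of a cut and then enumerating them by dynamic programming is a well-known strategy, used for instance by Arora~\cite{Arora} for the Euclidean traveling salesman problem. Our bound comes from an exchange argument that loses nothing in the objective.

\section{Problem Description}\label{sec:problem}

The rail is the interval $[0,L]$, where $L\ge2$ is an integer. Stockpile $j$ occupies an interval $[l_j,r_j]$ with integer endpoints on pad $P_1$ or $P_2$ and has length $p_j=r_j-l_j>0$. Stockpiles on the same pad have disjoint interiors. The reclaim speed is $1$ and the travel speed is a rational number $s\ge1$.

A \emph{schedule} with makespan $C$ gives the positions of the reclaimers $R_0$ and $R_1$ as continuous piecewise linear functions $H_0,H_1:[0,C]\to[0,L]$ with slopes in $[-s,s]$, subject to the following conditions.
\begin{itemize}
\item Each reclaimer starts and ends at its \emph{home}, which is $0$ for $R_0$ and $L$ for $R_1$.
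\item $H_0(t)\le H_1(t)$ for all $t$.
\item Each stockpile is reclaimed by one reclaimer, which traverses it without interruption at speed $1$, in either direction. A reclaimer works on one stockpile at a time.
\end{itemize}
The minimum makespan is denoted by $C^*$. We have $C^*\le2L$, since $R_0$ can reclaim $P_1$ on its way out and $P_2$ on its way back. There are two symmetries: we may reverse time, and we may reflect the rail and exchange the reclaimers. Precedence constraints are added only in Section~\ref{sec:with}.

Put $\mu=1/s$ and $\lambda=1-\mu$. A reclaimer that moves a total distance $\Delta$ and reclaims a total length $w$ along the way needs time at least
\begin{equation}\label{eq:time}
\lambda w+\mu\Delta.
\end{equation}
Equality holds if it never waits and makes all empty moves at speed $s$. The \emph{distance} of a schedule is the total distance moved by both reclaimers.

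\subsection{A normal form for schedules}

Let $s_1$ be the numerator of $s$. In a \emph{grid schedule}, reclaimers wait and turn only at integer points, they traverse unit segments at speed $1$ when reclaiming and at speed $s$ otherwise, and each traversal starts at a multiple of $1/s_1$. The \emph{trace} of $R_k$ on the segment $[i-1,i]$ is
\[h_k^i(t)=\min\{1,\max\{0,H_k(t)-i+1\}\}.\]
Note that $H_k=\sum_ih_k^i$, and that $H_0\le H_1$ if and only if $h_0^i\le h_1^i$ for all $i$.

\begin{lem}\label{lem:grid}
Every schedule can be turned into a grid schedule with the same assignment and no larger makespan or distance. If one stockpile is finished by the time another is started, this remains true.
\end{lem}
\begin{proof}
Whenever a reclaimer enters the interior of a unit segment and leaves it on the same side, let it wait at that endpoint instead. No reclaiming is lost, and $h_0^i\le h_1^i$ is preserved. Indeed, during a removed dip of $h_0^i$ from $1$ back to $1$, the trace $h_1^i$ is positive and equals $1$ at both ends, so it also becomes constant. Removed rises of $h_1^i$ from $0$ back to $0$ are symmetric, and all other removals only help.

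On each maximal interval where it is positive, a trace now rises during some period $[\alpha,\beta]$, equals $1$ on $[\beta,\gamma]$, and falls during $[\gamma,\delta]$. (Use $\pm\infty$ for the first and last such interval of $R_1$.) Each such interval of $R_0$ lies in one of $R_1$ with $\alpha'\le\alpha$, $\beta'\le\beta$, $\gamma'\ge\gamma$ and $\delta'\ge\delta$. Conversely, these inequalities imply $h_0^i\le h_1^i$ when all traversals have constant speed.

Round the start and end of every traversal down to a multiple of $1/s_1$ and make its speed constant. Weak inequalities between these times survive, as do durations equal to $1$ and durations of at least $1/s$. Finally, shorten each empty traversal to duration $1/s$. Moves towards home finish earlier and moves away from home start later, which can only lower $H_0$ and raise $H_1$.
\end{proof}

Thus $C^*$ is attained and is a multiple of $1/s_1$. The lemma also shows that our model is equivalent to that of~\cite{AKKS}, where empty moves have speed exactly $s$.

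\section{Reclaimer Scheduling Without Precedence Constraints}\label{sec:without}

\subsection{Fast reclaimers}

In the following reduction, $R_0$ has one more unit of work than $R_1$, and $s$ is so large that all the travel of $R_1$ fits into this unit. So $R_0$ has to take a shortest route, while $R_1$ can move freely. The shortest route contains a series of backward steps. Each of them fixes, up to a small tolerance, the time at which $R_1$ starts a certain stockpile, and the periods between these times act as bins.

\begin{thm}\label{thm:strong}
Scheduling two reclaimers with given stockpile positions and arbitrary reclaim order is strongly NP-hard. For every fixed $\delta>0$ this holds even if $s$ is an integer with $s\le L^\delta$. It also holds if the assignment of stockpiles to reclaimers is part of the input.
\end{thm}
\begin{proof}
We reduce from \textsc{3-Partition}, which is strongly NP-complete~\cite{GJ}. Given integers $a_1,\dots,a_{3m}$ with sum $mB$ and $B/4<a_j<B/2$, it asks whether they can be divided into $m$ sets with sum $B$. Such sets are necessarily triples. We may assume $m\ge2$ and $B\ge4$. Put
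\begin{gather*}
M=20m,\qquad Q=mB,\qquad \Lambda=(3Q+B-1)M,\qquad g=(Q+2)M+2,\\
o_i=(i-1)\Lambda,\qquad \tau_i=(i-1)(3Q+B)M,\qquad V=m(3Q+B)M+10m.
\end{gather*}
We start with the following stockpiles.
\begin{center}
\begin{tabular}{llll}
stockpile & pad & left end & length\\\hline
$A_i$ \ ($1\le i<m$) & $P_1$ & $o_i$ & $\Lambda$\\
$A_m$ & $P_1$ & $o_m$ & $\Lambda+M+10m+1$\\
$X_i$ \ ($1\le i\le m$) & $P_2$ & $o_i+M$ & $QM+2$\\
$N_i$ \ ($2\le i\le m$) & $P_2$ & $o_i+g-M$ & $M$\\
$Y_i$ \ ($1\le i\le m$) & $P_2$ & $o_i+g$ & $2QM+2$
\end{tabular}
\end{center}
Thus $X_i$, $N_i$ and $Y_i$ lie in this order opposite $A_i$. Let $w$ be the right end of $A_m$. Starting at $w$, we place $3m$ \emph{items} of lengths $a_jM+2$ next to each other on $P_1$. They are followed by two stockpiles $Z_0$ and $Z_1$ of length $V+2$, which occupy the same interval on the two pads and end at $L$.

Call the $A_i$ and $N_i$ \emph{red}, and call the $X_i$, the $Y_i$ and the items \emph{blue}. The red stockpiles have total length $V+1$, and the $5m$ blue ones have total length $V$. Modulo $M$, each blue length is $2$, the length of $A_m$ is $10m+1$, and the other red lengths are $0$. Finally, let
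\[s=20mL,\qquad \Delta=2L+2(m-1)g,\qquad K=\lambda(2V+3)+\mu\Delta.\]
Since $2V+3<\Delta<4L$, we have $2V+3<K<2V+7/2$. We show that $C^*\le K$ if and only if the triples exist.

Suppose that they exist. Let both reclaimers work from left to right on every stockpile, without waiting. Reclaimer $R_0$ uses the order
\begin{equation}\label{eq:order}
A_1,\ N_2,\ A_2,\ \dots,\ N_m,\ A_m,\ Z_0.
\end{equation}
It moves the distance $\Delta$ and is home at time $K$. Reclaimer $R_1$ takes $X_i$, $Y_i$ and the items of the $i$th triple, for $i=1,\dots,m$, and then $Z_1$. Its $5m+1$ empty moves take less than $1/2$ in total, so it is home before time $K$.

It remains to check that they do not pass. Reclaimer $R_0$ stays in $[0,w]$ until time $V+1$ at least. By then $R_1$ has started $Z_1$, and it remains ahead. Earlier, $R_1$ is left of $w$ only during its $m$ trips to the pairs $X_i,Y_i$. Up to delays of less than $1/2$, reclaimer $R_0$ starts $A_i$ at time $\tau_i$, and $R_1$ sets out on trip $i$ at time $\tau_i+10(i-1)$. For $i=1$ there is no delay. The trip ends before time $\tau_i+10m+3QM+5<\tau_i+\Lambda$, so it takes place while $R_0$ reclaims $A_i$. Now $R_1$ reaches $o_i+M$ before time $\tau_i+M$, hence before $R_0$ gets there on $A_i$. From that point it moves right at speed at least $1$. So the schedule is feasible.

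Conversely, consider any schedule with makespan at most $K$.

\claim{Claim 1: $R_0$ reclaims the red stockpiles, $R_1$ reclaims the blue ones, and each reclaims one of $Z_0,Z_1$.}
The total length is $4V+5$, so the two loads are $2V+3$ and $2V+2$. The two reclaimers therefore spend less than $1/2$ and less than $3/2$ time units, respectively, not reclaiming. Neither can take both $Z_0$ and $Z_1$, and we name these so that $R_k$ takes $Z_k$. The remaining load of the reclaimer that does not take $A_m$ is $V$ or $V+1$. It is congruent to $2c$ modulo $M$, where $c\le5m$ is the number of its blue stockpiles. As $V\equiv10m$, we get $c=5m$, and this load is exactly $V$. So one reclaimer has the blue stockpiles and the other has the red ones. If $R_1$ had the red ones, then $R_0$ could reclaim nothing while $R_1$ works on the part $[0,M]$ of $A_1$. This is impossible because $M>3/2$.

\claim{Claim 2: After reversing time if necessary, each $R_k$ reclaims $Z_k$ last.}
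Assume that $A_m$ precedes $Z_0$. While $R_0$ works on $Z_0$, the only stockpile available to $R_1$ is $Z_1$. Hence their start times differ by less than $3/2$. Let $x$ be the red length reclaimed before $Z_0$, and let $y$ be the blue length reclaimed before $Z_1$. Then $|x-y|<3$. Also $x-y\equiv10m+1-2c\pmod M$, where $c\le5m$ counts the blue stockpiles before $Z_1$. This forces $c=5m$, $y=V$ and $x=V+1$.

\claim{Claim 3: $R_0$ uses the order \eqref{eq:order} and reclaims each $A_i$ from left to right. After finishing $A_i$, it does not return left of the right end of $A_i$ until all blue stockpiles are done.}
By \eqref{eq:time}, $R_0$ moves a distance of at most $\Delta$. Ignoring finitely many points, it crosses each point of the rail at least twice. It crosses each point of $[0,w]$ an odd number of times before $Z_0$ and at least once afterwards. For $i\ge2$, consider the points of $A_i$ that are crossed at least three times before $Z_0$.
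\begin{itemize}
\item If $A_i$ is reclaimed from right to left, these are all its points.
\item If $A_i$ is reclaimed from left to right and before $N_i$, they include the part opposite $N_i$ and $Y_i$.
\item If $A_i$ is reclaimed from left to right and after $N_i$, they include $[o_i,o_i+g]$.
\end{itemize}
The first two sets are longer than $g$. Since $\Delta=2L+2(m-1)g$, the third case holds for every $i\ge2$, and all other points of $[0,w]$ are crossed exactly once before $Z_0$. This applies in particular to the points near the right end of each $A_i$, including $A_1$. As $R_1$ starts $Z_1$ before $Z_0$ is finished, the claim follows.

\claim{Claim 4: For $2\le i\le m$, the numbers $a_j$ of the items reclaimed before $X_i$ sum to $(i-1)B$.}
By Claim 3, both the end of $N_i$ and the start of $A_i$ occur in the period $[\tau_i,\tau_i+1/2)$. All $X_j$ and $Y_j$ with $j<i$ lie left of $o_i$, so they are finished by time $\tau_i+1/2$. Since $X_i$ lies left of $N_i$, these two cannot be reclaimed simultaneously. If $X_i$ came first, then by time $\tau_i+1/2$ reclaimer $R_1$ would have reclaimed a length of at least $3(i-1)QM+QM\ge\tau_i+BM$, which is impossible. So $X_i$ starts at time $\tau_i$ or later. It starts before time $\tau_i+M+1/2$, because afterwards $R_0$ blocks its left end.

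The blue length reclaimed before $X_i$ therefore lies between $\tau_i-3/2$ and $\tau_i+M+1/2$. Subtracting the $X_j$ and $Y_j$ with $j<i$ leaves a length $\rho$ with
\[(i-1)BM-4m<\rho<(i-1)BM+M\le QM.\]
So only items contribute to $\rho$. If their numbers $a_j$ sum to $\Sigma$, then $M\Sigma\le\rho\le M\Sigma+6m$. As $M=20m$, this gives $\Sigma=(i-1)B$.

\medskip
The sets of items in Claim 4 are nested. Together with the empty set and the set of all items, they form a chain whose successive differences solve the \textsc{3-Partition} instance.

All numbers are polynomial in $m$ and $B$. The proof is unchanged if the assignment of Claim 1 is prescribed. Finally, multiplying all coordinates by $s^{\lceil1/\delta\rceil}$ while keeping $s$ multiplies $C^*$ by the same factor and ensures $s\le L^\delta$.
\end{proof}

For integer $s$, the value $sC^*$ is an integer of size at most $2sL$. So Theorem~\ref{thm:strong} excludes both a pseudo-polynomial algorithm and a fully polynomial approximation scheme, unless $\mathrm P=\mathrm{NP}$.

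\subsection{Slow reclaimers}

In the reduction above, $R_1$ has to cross one point of the rail about $2m$ times. We now show that so many crossings can be forced only when $s$ is large.

\begin{thm}\label{thm:cross}
With given stockpile positions, free assignment and arbitrary reclaim order, there is an optimal grid schedule in which every unit segment is traversed $O(s\log^2L)$ times.
\end{thm}

Fix an optimal grid schedule of minimum distance. By Lemma~\ref{lem:grid}, no optimal schedule has a smaller distance. Let $x$ be the midpoint of a unit segment. A \emph{left excursion} is a maximal time interval with $H_1<x$, and a \emph{right excursion} is a maximal time interval with $H_0>x$. Excursions are pairwise disjoint. The \emph{depth} of an excursion is the largest distance from $x$ that the reclaimer in question reaches during it. Every depth lies in $[1/2,L]$.

Give stockpile $j$ the weight
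\[\omega_j=\frac{p_j}{\max\{|l_j-x|,\,|r_j-x|\}}.\]
At most two stockpiles contain $x$, and their weights lie in $(1,2]$. Every other stockpile has $\omega_j\le\int_{l_j}^{r_j}|y-x|^{-1}\,dy$. Summing over both pads and both sides of $x$ gives
\begin{equation}\label{eq:weight}
\sum_j\omega_j\le4+4\ln(2L).
\end{equation}
A closed time interval is \emph{light} if the stockpiles whose reclaiming starts or ends in it have total weight at most $1/(64s)$.

\begin{lem}\label{lem:merge}
Let $E$ and $E'$ be left excursions with no left excursion between them. Let $d$ be the smaller of their depths, and let $I$ be the smallest closed interval containing both. If $I$ is light, then there is a right excursion of depth greater than $2d$ between $E$ and $E'$. The same holds with left and right exchanged.
\end{lem}
\begin{proof}
Suppose to the contrary that $H_0\le x+2d$ on $I$. By time reversal, we may assume that $E'$ is the later excursion and has depth $d$. We will delete $E'$. With the time it saves, $R_1$ does the work of $E'$ earlier, and it also takes over the work of $R_0$ that would be in its way.

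Put $u=x-d$ and $\eta=d/(16s)$. Let $t_1$ be the last time in $E$ with $H_1=u$, and let $t_2$ be the end of $E$. Let $t_3$ be a time in $E'$ with $H_1=u$, and let $t_4$ be the end of $E'$. Then $H_1\ge u$ on $[t_1,t_4]$. Moving between $u$ and $x$ takes at least $16\eta$. Hence $t_1+16\eta\le t_2\le t_3-16\eta$, and $E'$ contains $(t_3-16\eta,t_3+16\eta)$.

Let $\mathcal N$ be the set of stockpiles that meet $[x-2d,x+2d]$ and whose reclaiming starts or ends in $I$. Since $I$ is light, none of them contains $x$. For $j\in\mathcal N$ we have $p_j\le\omega_j(2d+p_j)$, and so $p_j\le4d\omega_j$. Their total length is therefore at most $\eta$. Thus we can choose times $\alpha\in(t_1,t_1+2\eta)$ and $\beta\in(t_3-2\eta,t_3)$ at which no stockpile of $\mathcal N$ is being reclaimed. At both times, $H_0\le H_1\le u+2s\eta$.

Let $\mathcal N'$ consist of the stockpiles of $\mathcal N$ that are reclaimed after $\alpha$. Call the connected components of the union of their intervals \emph{clusters}. Let $v$ be the left end of the cluster containing $u$, or $v=u$ if there is none. Then $u-\eta\le v\le u$, and $v$ is not in the interior of any cluster.

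As $R_1$ turns during $I$, every stockpile that it works on during $I$ starts or ends in $I$. In particular, $R_1$ is not reclaiming at time $\alpha$ or at time $t_4$.

\smallskip\noindent\emph{The stockpiles to be moved.}
Let $\mathcal M$ consist of the stockpiles that $R_1$ works on during $E'$, together with those that $R_0$ works on at some time in $[\alpha,\beta]$ with $H_0>v$. We claim that they belong to $\mathcal N'$, and hence to clusters in $[v,L]$.

This is clear unless a stockpile of the second kind neither starts nor ends in $I$. In that case $R_0$ works on it throughout $I$. So $H_0$ is monotone on $I$, and thus $H_0\le u$ on $[t_1,t_3]$. Moreover, all of $\mathcal N'$ is then reclaimed by $R_1$ during $[\alpha,t_4]$, which gives $v=u$. This contradicts $H_0>v$ and proves the claim. It follows that each stockpile of $\mathcal M$ is reclaimed entirely within $E'$ or within $[\alpha,\beta]$, respectively.

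\smallskip\noindent\emph{The new route of $R_0$.}
On $[\alpha,\beta]$ replace $H_0$ by
\begin{equation}\label{eq:newroute}
H_0'(t)=\max\bigl\{\min\{H_0(t),v\},\ H_0(\alpha)-s(t-\alpha),\ H_0(\beta)-s(\beta-t)\bigr\},
\end{equation}
and let $H_0'=H_0$ elsewhere. Then $H_0'\le H_0$, with equality at $\alpha$, at $\beta$, and wherever $H_0\le v$. So $R_0$ still reclaims all its stockpiles outside $\mathcal M$. Its movement left of $v$ is unchanged. During $[\alpha,\beta]$ it moves a distance of at most $6s\eta$ right of $v$, because $H_0(\alpha),H_0(\beta)\le v+3s\eta$.

\smallskip\noindent\emph{The new route of $R_1$.}
At time $\alpha$, let $R_1$ travel to $v$ and back. Then let it follow its old route up to the start of $E'$ and wait at $x$ until $t_4$. This route visits the left end of every cluster that contains a stockpile of $\mathcal M$, because $H_0\le H_1$. At the first such visit, insert a round trip through the cluster that reclaims its stockpiles of $\mathcal M$, using one pad in each direction. No reclaiming is interrupted. Indeed, the left end lies in $[v,x+2d]$, so a stockpile on this route with that point in its interior would belong to the cluster.

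The insertions add a distance of at most $6s\eta+2\eta$ and a time of at most $8\eta$. So $R_1$ is back at $x$ before $t_4$. Its new position satisfies $H_1'\ge v$ on $[\alpha,t_4]$. Since no cluster contains $x$, it also satisfies $H_1'\ge x$ on $[t_2+8\eta,t_4]$.

\smallskip\noindent\emph{Feasibility.}
On $[\alpha,\beta-3\eta]$, the first and third terms of \eqref{eq:newroute} are at most $v$, and the second is at most $H_1'(t)$ by the speed limit. Every $t\in[\beta-3\eta,t_4)$ lies in $E'$ and exceeds $t_3-5\eta>t_2+8\eta$, so that $H_0'(t)\le x\le H_1'(t)$.

The new schedule is thus feasible and has the same makespan. Deleting $E'$ saves a distance of at least $2d$, while the additions total at most $14s\eta<d$. This contradicts minimality. The second statement follows by reflection.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Let $E_1,\dots,E_q$ be the excursions at $x$ in chronological order, with depths $d_1,\dots,d_q$. The segment containing $x$ is traversed $2q$ times. Let $I_i$ be the smallest closed interval containing $E_i$, $E_{i+1}$ and $E_{i+2}$. Each moment lies in at most four of these intervals. By \eqref{eq:weight}, all but $O(s\log L)$ of them are therefore light.

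If $I_i$ is light, then Lemma~\ref{lem:merge} shows that $E_i,E_{i+1},E_{i+2}$ alternate between left and right, and that
\[d_{i+1}>2\min\{d_i,d_{i+2}\}.\]
So $d_{i+1}\le d_i$ implies $d_{i+2}<d_{i+1}/2$, and the same holds in the other direction. Now consider the excursions in a run of consecutive light intervals. Starting from the neighbours of a deepest one, the depths more than halve with each step away from it. The run thus has length $O(\log L)$. There are $O(s\log L)$ runs, so $q=O(s\log^2L)$.
\end{proof}

\begin{thm}\label{thm:exact}
With given stockpile positions, free assignment and arbitrary reclaim order, an optimal schedule for two reclaimers can be computed in time $(s_1L)^{O(s\log^2L)}$, where $s_1$ is the numerator of $s$.
\end{thm}
\begin{proof}
We test each multiple $C\le2L$ of $1/s_1$. A \emph{record} for the segment $[i-1,i]$ is a list of $O(s\log^2L)$ traversals within $[0,C]$. Each traversal has a reclaimer, a direction, a start time that is a multiple of $1/s_1$, and a label. The label is either ``empty'' or a stockpile covering the segment, and it determines the duration. We require three properties of a record.
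\begin{itemize}
\item The traversals of each reclaimer do not overlap in time and alternate in direction, with the first leading away from home and the last towards it. They thus define a trace $h_k^i$.
\item The traces satisfy $h_0^i\le h_1^i$.
\item Each stockpile covering the segment occurs exactly once as a label.
\end{itemize}
Records for segments $i$ and $i+1$ are \emph{compatible} if two conditions hold. First, $h_k^{i+1}(t)>0$ implies $h_k^i(t)=1$ for all $k$ and $t$. Second, for each stockpile covering both segments, its two traversals form one uninterrupted move by one reclaimer in one direction.

A sequence of $L$ records in which neighbours are compatible defines a schedule through $H_k=\sum_ih_k^i$. By Theorem~\ref{thm:cross}, some optimal schedule arises in this way. There are $(s_1L)^{O(s\log^2L)}$ records per segment, and a compatible sequence can be found by dynamic programming from left to right.
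\end{proof}

ETH~\cite{IP} asserts that for some $c>0$, \textsc{3-Sat} with $N$ variables cannot be solved in time $O(2^{cN})$.

\begin{cor}
For fixed $s$, the problem of Theorem~\ref{thm:exact} is not strongly NP-hard unless every problem in NP is solvable in quasi-polynomial time. For any function $f(L)=L^{o(1)}$, its restriction to integers $s\le f(L)$ is not strongly NP-hard unless ETH fails.
\end{cor}
\begin{proof}
The running times are $2^{O(\log^3L)}$ and $2^{L^{o(1)}}$, respectively. Strong NP-hardness would give a reduction from \textsc{3-Sat} in which $L$ is polynomial in $N$.
\end{proof}

\subsection{Contiguous schedules}

Integrality plays no role in this subsection. We identify an assignment with the set $S$ of stockpiles given to $R_0$. Write $p(S)$ for its total length and $W$ for the total length of all stockpiles. Let $a(S)$ be the largest right end in $S$, and let $b(S)$ be the smallest left end outside $S$, with default values $0$ and $L$. The \emph{overlap} is $d(S)=a(S)-b(S)$. By \eqref{eq:time}, the reclaimers need at least
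\[T_0(S)=\lambda p(S)+2\mu a(S)\qquad\text{and}\qquad T_1(S)=\lambda(W-p(S))+2\mu(L-b(S)).\]
Without interference, each reclaimer attains its bound by taking one pad on the way out and the other on the way back. So if $d(S)\le0$, then $S$ is contiguous and the makespan $\max\{T_0,T_1\}$ is achievable.

Now let $S$ be contiguous with $d(S)>0$. Its \emph{front stockpiles} are the $A\in S$ with $r_A=a(S)$ and the $B\notin S$ with $l_B=b(S)$. They lie on different pads. Within $[l_B,r_A]$, reclaimer $R_0$ works only on the pad of $A$, and $R_1$ only on the pad of $B$.

We use two kinds of routes. On the \emph{unimodal routes}, which appear in~\cite{AKKS}, each reclaimer takes the pad of $A$ on its way out and the pad of $B$ on its way back. For $x\in[l_B,r_A]$, let $\varphi(x)$ be the time $R_0$ needs to reach $x$. Let $\psi(x)$ be the time $R_1$ needs to get from $x$ to $L$ on its way back. Put $\gamma(S)=\min_x(\varphi(x)+\psi(x))$. Counting only the work on $A$ and $B$ gives
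\begin{equation}\label{eq:gamma}
\gamma(S)\ge\mu L+\lambda(r_B-l_A)\qquad\text{if }l_A\le l_B.
\end{equation}

\begin{lem}\label{lem:unimodal}
A contiguous assignment with $d>0$ has a schedule with makespan at most $\max\{T_0,\,T_1,\,T_0+T_1-\gamma\}$, and one with makespan at most $\max\{T_0,\,T_1,\,\gamma+(1+\mu)d\}$.
\end{lem}
\begin{proof}
For the first schedule, delay the start of $R_0$ by $\max\{0,T_1-\gamma\}$. It then reaches each $x\in[l_B,r_A]$ no earlier than time $T_1-\psi(x)$, when $R_1$ leaves $x$ for good.

For the second, delay $R_1$ if necessary so that it reaches $r_A$ no earlier than time $\varphi(r_A)$. From that time on $R_0$ retreats to $l_B$ at speed $s$, so there is no conflict. If $R_1$ is delayed, it finishes at time $\varphi(r_A)+\mu d+\psi(l_B)$. This is at most $\gamma+(1+\mu)d$, because the slopes of $\varphi$ and $\psi$ have absolute value at most $1$.
\end{proof}

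On the second kind of route, $R_0$ does its work near home first and $R_1$ does its work near home last, at the cost of some backward steps.

\begin{lem}\label{lem:zigzag}
Let $S$ be contiguous with $d>0$ and front stockpiles $A=[l,r]$ and $B$, where $r_B>l$. Let $l'$ be the left end of the stockpile that has $l$ in its interior, or $l'=l$ if there is none. Let $\sigma_0$ be the length of the union of the stockpiles contained in $[0,l]$, and let $\sigma_1$ be the length of the part of $[r,L]$ covered by stockpiles. Then $S$ has a schedule with makespan at most
\[\max\{T_0+2\mu\sigma_0,\ T_1+2\mu\sigma_1,\ \mu L+(1+\mu)(r-l')\}.\]
\end{lem}
\begin{proof}
Suppose that some stockpiles are numbered by their left ends and reclaimed in this order, each from left to right. A backward step from $r_j$ to $l_{j+1}<r_j$ lies within stockpile $j$. Two such steps $j<k$ have disjoint interiors, since otherwise stockpiles $j$, $k$ and $k+1$ would all cover the points just right of $l_{k+1}$. By symmetry, the backward steps are also disjoint if we order by right ends, and then step $j$ lies within stockpile $j+1$. In both cases, the two stockpiles of a backward step lie on different pads.

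Let $R_1$ travel to $l_B$ and reclaim its stockpiles in the order of their left ends. Its stockpiles on the pad of $A$ lie in $[r,L]$, and hence so do its backward steps. It therefore needs time at most $T_1+2\mu\sigma_1$. For $x\in(l_B,r)$, it is never left of $x$ after time
\[\mu(L-l_B)+(x-l_B).\]

Note that $l'\le l_B$. On its way out, $R_0$ takes its stockpiles on the pad of $A$ and its other stockpiles in $[0,l']$, in the order of their right ends. The last of these is $A$. On its way back it takes the remaining ones, which lie in $[l',l_B]$. Its backward steps lie in $[0,l']$ and have total length at most $\sigma_0$, so it needs time at most $T_0+2\mu\sigma_0$. After first reaching $x\in(l_B,r)$, it is home within time
\[(r-x)+\mu(r-l_B)+(l_B-l')+\mu l'.\]

The two displayed times sum to at most $\mu L+(1+\mu)(r-l')$. Delay the start of $R_0$ so that it finishes exactly at the bound in the lemma. It then reaches each such $x$ only when $R_1$ has left it for good.
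\end{proof}

\begin{thm}\label{thm:43}
With given stockpile positions, arbitrary reclaim order and any $s\ge1$, there is a contiguous schedule with makespan at most $\frac43C^*$. It can be found with $O(n^3)$ arithmetic operations.
\end{thm}
\begin{proof}
The algorithm considers all $O(n^2)$ contiguous assignments. For each, it evaluates in linear time those of the schedules above that apply, including the reflected version of Lemma~\ref{lem:zigzag}. It returns the best one.

For the analysis, scale so that $C^*=1$. Fix an optimal schedule with assignment $S^*$, and put $a=a(S^*)$, $b=b(S^*)$ and $D=a-b$. If $D\le0$, the algorithm finds an optimal schedule, so let $D>0$. From $T_0(S^*),T_1(S^*)\le1$ we get
\begin{equation}\label{eq:total}
\lambda W+2\mu(L+D)\le2.
\end{equation}
Hence $T_0(S)+T_1(S)\le2$ whenever $d(S)\le D$. Similarly, for $j\notin S$,
\begin{equation}\label{eq:step}
T_0(S\cup\{j\})+T_1(S)\le2+\lambda p_j\qquad\text{if }a(S\cup\{j\})\le a\text{ and }b(S)\ge b.
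\end{equation}
Call a contiguous assignment \emph{good} if $d\le D$, both $T_0$ and $T_1$ are at most $4/3$, and either $(1+\mu)d\le2/3$ or $\gamma\ge2/3$. A good assignment yields a makespan of at most $4/3$. For $d>0$ this follows from the first schedule of Lemma~\ref{lem:unimodal} if $\gamma\ge2/3$, and from the second otherwise.

Call a stockpile \emph{big} if its intersection with $[b,a]$ has a length $h$ with $(1+\mu)h>2/3$.

\claim{Case 1. No stockpile is big.}
Let $S_0$ consist of the stockpiles with $l_j<b$. Add the stockpiles contained in $[b,a]$ one at a time, in the order of their left ends. This gives contiguous assignments $S_0\subset\dots\subset S_k$ with $a(S_i)\le a$ and $b(S_i)\ge b$. Since $S_0\subseteq S^*\subseteq S_k$, we have $T_0(S_0)\le1$ and $T_1(S_k)\le1$. Take the largest $i$ with $T_0(S_i)\le4/3$. Each added stockpile has $\lambda p_j\le2/3$, so \eqref{eq:step} gives $T_1(S_i)\le4/3$ also when $i<k$.

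Suppose that $d(S_i)>0$, with front stockpiles $A$ and $B$. If $l_A\le l_B$, then $[l_B,r_A]\subseteq A\cap[b,a]$. Otherwise the order of insertion implies $r_B>a$, and then $[l_B,r_A]\subseteq B\cap[b,a]$. Either way $(1+\mu)d(S_i)\le2/3$, so $S_i$ is good.

\claim{Case 2. Some stockpile is big.}
Let $A=[l,r]$ be a longest big stockpile. By symmetry, assume that $A\in S^*$ and that $A$ lies on $P_1$. Put $p=r-l$ and $h=r-\max\{l,b\}$. Define $l'$, $\sigma_0$ and $\sigma_1$ as in Lemma~\ref{lem:zigzag}, and let $\sigma=\sigma_0+\sigma_1$. Then
\[(1+\mu)h>2/3,\qquad h\le\min\{p,D\},\qquad\sigma\le L-p.\]
Let $S_0$ consist of the stockpiles on $P_1$ up to and including $A$, and the stockpiles on $P_2$ with $r_j\le l$ or $l_j<b$. We first derive three inequalities from the optimal schedule:
\begin{equation}\label{eq:three}
\mu L<1/3,\qquad(1+\mu)(r-l')\le1,\qquad T_0(S_0)+2\mu\sigma_0\le4/3.
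\end{equation}

To reclaim $A$, reclaimer $R_0$ stays right of $x=r-h$ for an uninterrupted period of length at least $(1+\mu)h$. As $x\ge b$, reclaimer $R_1$ visits $x$ outside this period, say before it. So $1\ge\mu(L-x)+(1+\mu)h+\mu x$, which gives the first inequality.

Let $\theta$ be the total time with $H_0>l$. Then $\theta\ge(1+\mu)p>2/3$. Some reclaimer spends time at least $(1+\mu)(l-l')$ in $[l',l]$, and meanwhile $H_0\le l$. This gives the second inequality.

For the third, let $F_k$ be the length that $R_k$ reclaims within $[0,l]$. Then $F_0\le1-\theta<1/3$ and $\theta+\lambda F_0+2\mu l\le1$. The stockpiles of $S_0$ that extend beyond $l$ belong to $S^*$, so
\[T_0(S_0)\le\theta+\lambda(F_0+F_1)+2\mu l\le1+F_1.\]
We have $H_0\le l$ whenever $R_1$ works in $[0,l]$. We also have $H_0\le l\le H_1$ during the first and the last $\mu\min\{l,L-l\}$ time units. Hence
\[F_1+2\mu\min\{l,L-l\}\le1-\theta<1/3.\]
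It remains to see that $\sigma_0\le\min\{l,L-l\}$. If this fails, then $p\le L-l<\sigma_0\le l$. But then $\sigma_0\le F_0+F_1<2/3-2\mu p<p$, a contradiction. This proves \eqref{eq:three}.

Now add the remaining stockpiles on $P_2$ with $l_j<r$ from left to right, obtaining contiguous assignments $S_0\subset\dots\subset S_k$. Each has $T_0\ge(1+\mu)p>2/3$, and thus $T_1<4/3$ provided that $d\le D$.

Suppose that $T_0(S_k)\le4/3$. Since $S_k$ covers $[l,a(S_k)]$ and $b(S_k)\ge r$, we have $T_0(S_k)\ge(1+\mu)(p+d(S_k))$. So $(1+\mu)d(S_k)<2/3$ and $d(S_k)<h\le D$, and $S_k$ is good.

Otherwise, by \eqref{eq:three}, there are consecutive assignments $S$ and $S\cup\{B\}$ in the chain with
\[T_0(S)+2\mu\sigma_0\le4/3<T_0(S\cup\{B\})+2\mu\sigma_0.\]
The front stockpiles of $S$ are $A$ and $B$, with $r_B>l$ and $l_B\ge b$. In particular $d(S)\le D$, so $S$ is good if $\gamma(S)\ge2/3$. By Lemma~\ref{lem:zigzag} and \eqref{eq:three}, we are also done unless
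\begin{equation}\label{eq:fail}
T_1(S)+2\mu\sigma_1>4/3.
\end{equation}
Assume \eqref{eq:fail}. Together with \eqref{eq:step} it gives
\begin{equation}\label{eq:Bbig}
\lambda p_B+2\mu\sigma>2/3\qquad\text{if }r_B\le a.
\end{equation}

\begin{description}
\item[Case 2.1.] $r_B>r$. Then $l_B\ge l$, since otherwise $B$ would be a longer big stockpile. Suppose that $\gamma(S)<2/3$. By \eqref{eq:gamma}, $\mu L+\lambda(r_B-l)<2/3<(\lambda+2\mu)p$, and so
\[\lambda(r_B-r)+\mu L<2\mu p.\]
Thus $L<2p$ and $2\sigma<L$. If $r_B\le a$, then $\lambda p_B+2\mu\sigma\le\lambda(r_B-l)+\mu L<2/3$, contradicting \eqref{eq:Bbig}. If $r_B>a$, then all of $S^*\setminus S$ lies on $P_1$ within $[r,a]$. Hence
\[T_1(S)+2\mu\sigma_1\le1+\lambda(r_B-r)+2\mu(L-p)<1+\mu L<4/3,\]
contradicting \eqref{eq:fail}. So $S$ is good.

\item[Case 2.2.] $r_B\le r$. Then \eqref{eq:Bbig} applies, and $W\ge p+p_B+\sigma$. By \eqref{eq:total},
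\[2\ge(1+\mu)p+(\lambda p_B+2\mu\sigma)+\lambda\sigma+2\mu h>4/3+\lambda\sigma+2\mu h.\]
As $2/3<\lambda h+2\mu h$, this gives $\sigma<h$. Hence $\sigma<D$ and $2\sigma<L$, and therefore $\lambda p_B+\mu L>2/3$. If $l_B\ge l$, then $S$ is good by \eqref{eq:gamma}.

If $l_B<l$, consider $S'=(S\cup\{B\})\setminus\{A\}$. It is contiguous, its front stockpiles are $B$ and $A$, and $d(S')=r_B-l\le D$. Since $B\subseteq[b,a]$, the choice of $A$ gives $p_B\le p$, so $T_0(S')\le T_0(S)\le4/3$. By \eqref{eq:total} and \eqref{eq:Bbig},
\[T_1(S')\le\lambda(W-p_B)+2\mu L\le2-2\mu D-\lambda p_B<4/3.\]
Finally, \eqref{eq:gamma} gives $\gamma(S')\ge\mu L+\lambda(r-l_B)\ge\mu L+\lambda p_B>2/3$. So $S'$ is good.\qedhere
\end{description}
\end{proof}

The factor is best possible for contiguous schedules. For adjacent stockpiles of lengths $1,1,2,1,1$ on one pad, the ratio tends to $4/3$ as $s\to\infty$ \cite[Example~2]{AKKS}.

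\section{Reclaimer Scheduling With Precedence Constraints}\label{sec:with}

Now the stockpiles are numbered, and stockpile $j+1$ may be started only when stockpile $j$ is finished. Only one reclaimer works at a time, but both can travel at the same time, and balancing their travel is already hard.

\begin{thm}\label{thm:order}
For every fixed $s\ge1$, scheduling two reclaimers with given stockpile positions and a prescribed reclaim order is NP-hard, even if all stockpiles have length $1$ and lie on the same pad.
\end{thm}
\begin{proof}
We first treat a version in which the travel speed is $1$ and stockpiles are replaced by \emph{requests}. These are points that must be visited in the given order and take no time to serve.

Let $a_1,\dots,a_m$ be an instance of \textsc{Partition}~\cite{GJ} with sum $2B$, where we may assume $a_i\le B$. Put
\[g=5B,\qquad L=2g(m+1),\qquad U=L-g,\qquad x_i=L-2gi,\qquad K=3U+2B.\]
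The sequence of requests has three parts:
\begin{itemize}
\item an opening block of $8(m+1)$ requests $U,L,\dots,U,L$;
\item the triples $x_i-a_i,\ x_i,\ x_i+a_i$ for $i=1,\dots,m$; and
\item a closing block of $8(m+1)$ requests $0,g,\dots,0,g$.
\end{itemize}
We claim that the optimal makespan is at most $K$ for a YES-instance and at least $K+2$ otherwise.

Let $\sum_{i\in I}a_i=B$. Reclaimer $R_0$ travels to $U$, and the opening block is served at time $U$. Then both reclaimers move left. For $i\in I$, reclaimer $R_0$ serves $x_i-a_i$ and steps back to $x_i$, and $R_1$ serves $x_i+a_i$ in passing. For $i\notin I$, reclaimer $R_0$ serves $x_i-a_i$ in passing, and $R_1$ serves $x_i$ and steps back to $x_i+a_i$.

Each reclaimer loses $2B$ time units in total, so they stay at least $g-2B>0$ apart. With $\tau_i=U+2gi$, reclaimer $R_0$ serves its part of triple $i$ during $[\tau_i-5B,\tau_i-2B]$, and $R_1$ serves its part during $[\tau_i-B,\tau_i+2B]$. So the order is respected. At time $2U+2B$ they are at $0$ and $g$ and serve the closing block, and $R_1$ is home at time $K$.

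Conversely, let the makespan be $C<K+2$. A single reclaimer would need time $(8m+7)g>K+2$ for a whole block, so both reclaimers take part in both blocks. Let $t$ be the time at which the opening block ends, and let $t'$ be the time at which the closing block begins. Then $H_1(t)=L$, and $R_0$ has visited $U$ by time $t$, so $t\ge U$. Likewise $H_0(t')=0$, and $R_1$ visits $g$ at time $t'$ or later, so $C\ge t'+U$.

In each triple, some reclaimer serves two requests and moves at least $a_i$ to the right between them. Charge $a_i$ to that reclaimer, and let $e_k$ be the total charged to $R_k$. By time $t'$, reclaimer $R_0$ has moved at least $U+e_0$ to the right and equally far to the left. Hence $C\ge3U+2e_0$. After time $t$, reclaimer $R_1$ moves at least $e_1+U$ to the right and equally far to the left. Hence $C\ge3U+2e_1$. So $e_0,e_1<B+1$, and since $e_0+e_1=2B$, both equal $B$. This proves the claim.

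Now let $n$ be the number of requests and $Q=\lceil2sn^2\rceil$. Stretch the rail by the factor $Q$. For each request, insert a unit segment at its position and place a stockpile on that segment of $P_1$. Contracting the inserted segments and rescaling turns a schedule with makespan $C$ into a solution of the request version with makespan $Cs/Q$. So a NO-instance has $C^*\ge Q(K+2)/s\ge QK/s+4n^2$.

For a YES-instance, run the solution above at speed $s$. Pause it whenever a reclaimer has to cross inserted segments or reclaim a stockpile. Each route has at most $2m+2$ monotone parts, so the crossings take at most $2(2m+2)n\le n^2$. Each request takes at most $2n$ more. The reclaimers are never at the same point of the original rail, so they do not pass each other. Hence $C^*\le QK/s+3n^2$.
\end{proof}

Together with the pseudo-polynomial algorithm of \cite[Theorem~8]{AKKS}, this shows that for fixed $s$ the problem with a prescribed order is NP-hard in the ordinary sense.

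\section{Final Remarks}\label{sec:final}

For two reclaimers with given stockpile positions and arbitrary order, the difficulty of exact optimization depends on the travel speed, while contiguous schedules lose at most a factor $4/3$ at every speed. The following questions are not settled here.
\begin{enumerate}
\item Angelelli et al.\ also conjectured that two variants with positioning decisions are not strongly NP-hard. Our reductions rely on given positions and do not apply to these variants.
\item The assignment in the proof of Theorem~\ref{thm:strong} is not contiguous. Routing for a given contiguous assignment is NP-hard \cite[Theorem~6]{AKKS}, and we have not decided whether it is strongly NP-hard.
\item Lemma~\ref{lem:merge} uses the fact that a reclaimer can always retreat towards its home. This fails for a reclaimer with a neighbour on each side, so extending Theorem~\ref{thm:exact} to three reclaimers on one rail would need a further idea.
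\end{enumerate}

\end{document}
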